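# A SHORT PROOF OF ASYMPTOTIC NORMALITY IN FIXED DESIGN REGRESSION UNDER ASSOCIATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $g_n=\sum_{j=1}^n w_{nj}Y_{nj}$ be a fixed design regression estimate with real weights and variance $\sigma_n^2>0$, and let $w_n=\max_j|w_{nj}|$. Suppose that the errors come from a centered, square integrable, strictly stationary sequence which is positively or negatively associated and has absolutely summable covariances. If $w_n=O(n^{-1})$ and $w_n=O(\sigma_n^2)$, then $(g_n-\mathcal{E}g_n)/\sigma_n$ is asymptotically standard normal. Roussas (2001) proved this assuming also a moment of order $2+\delta$. Here it is derived from one subadditivity inequality, which is proved directly from the definition of association. No central limit theorem for independent variables is used. The same inequality covers weights with $\sum_j w_{nj}^2=O(\sigma_n^2)$ and $w_n=o(\sigma_n)$. It also covers nonstationary associated errors, provided their squares are uniformly integrable and the tails of their absolute covariance sums vanish uniformly.

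*Key words and phrases:* Fixed design regression, weighted sums, positive and negative association, subadditivity, asymptotic normality.

## 1 Introduction

An unknown real function $g$ is observed with error at nonrandom points $x_{n1},\ldots,x_{nn}$ of $\Re^d$, so that the data are

$$Y_{nj}=g(x_{nj})+\varepsilon_{nj},\qquad 1\le j\le n. \tag{1.1}$$

Fix a point $x$, and real weights $w_{nj}$ which may depend on $x$ and on the design. The estimate of $g(x)$, its variance, and its standardized form are

$$g_n=\sum_{j=1}^n w_{nj}Y_{nj},\qquad \sigma_n^2=Var(g_n),\qquad S_n=\frac{g_n-\mathcal{E}g_n}{\sigma_n}. \tag{1.2}$$

The main result of Roussas (2001), his Theorem 3.1, gives $S_n\xrightarrow{d}N(0,1)$ for stationary associated errors with summable covariances and a moment of order $2+\delta$, under the weight conditions (A4) below. Our purpose is to give a short and self-contained proof.

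Roussas splits $S_n$ into large blocks, small blocks and a remainder, with block lengths tending to infinity. He shows that the last two parts are negligible and replaces the large blocks by independent copies. He then proves that the variances of these copies add up to 1 in the limit, and verifies Lindeberg's condition.

For equal weights there is a shorter route, due to Newman (1980) and Newman and Wright (1981), in which the block length stays fixed until the last step. It still involves a remainder estimate, a comparison with independent blocks, a computation of limiting variances, and the classical central limit theorem. See Lo et al. (2014) for a detailed account, and Sangaré and Lo (2016) for nonstationary versions. The closest earlier work on weighted sums is that of Peligrad and Utev (1997), who treat positively associated variables under second moment conditions. As I recall their argument, it takes nonnegative weights, selects block boundaries across which the covariance is small, and then reduces the problem to Lindeberg's theorem. Regression with negatively associated errors is also studied by Liang and Jing (2005).

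The proof below keeps Newman's fixed length, but applies it to a different object. We measure how far the characteristic function of a weighted sum is from that of the normal law *with the same variance*, and take the supremum over *all* coefficients of a given size. This supremum is nearly subadditive in the number of summands. Since each sum is compared with its own normal law, no limiting variance has to be found. Since zero coefficients are allowed, there is no remainder. Since the supremum is unchanged by a shift, a single Taylor expansion replaces the independent array and Lindeberg's theorem. Apart from that expansion, the only result from probability theory we quote is Lévy's continuity theorem.

Section 2 contains the entire proof of Roussas's theorem. Section 3 is a supplement, showing that the same lemma also handles conditions of the type considered by Peligrad and Utev, for either kind of association and weights of either sign. The two kinds of association are as follows.

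**Definition 1.1.** Given random variables (r.v.s) $\xi_1,\xi_2,\ldots$, consider the covariances

$$Cov\,[G(\xi_j,\,j\in A),\,H(\xi_l,\,l\in B)],$$

where $A$ and $B$ are finite, $G$ and $H$ are nondecreasing in each coordinate, and both r.v.s are square integrable. The sequence is *positively associated* (PA) if all these covariances are nonnegative. It is *negatively associated* (NA) if they are nonpositive whenever $A$ and $B$ are disjoint.

Throughout, $w_n=\max_{1\le j\le n}|w_{nj}|$, and $\sigma_n>0$ is understood, so that $S_n$ is defined. Unlabelled limits refer to $n\to\infty$.

## 2 Asymptotic Normality

For a centered, square integrable r.v. $X$, and for $\eta>0$, set

$$D(X)=\left|\mathcal{E}e^{iX}-e^{-\mathcal{E}X^2/2}\right|,\qquad 
\Delta_n(\eta)=\sup_{|a_1|,\ldots,|a_n|\le\eta}D\Big(\sum_{j=1}^n a_j\xi_j\Big), \tag{2.1}$$

where the $a_j$ are real and the $\xi_j$ are as described next.

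**Assumptions (A)**

**(A1)** The sequence $\{\xi_j\}$, $j\ge1$, is strictly stationary, and is PA or NA.

**(A2)** $\mathcal{E}\xi_1=0$, $\mathcal{E}\xi_1^2<\infty$, and $\sum_{h\ge1}|Cov(\xi_1,\xi_{1+h})|<\infty$.

**(A3)** For every $n$, the vectors $(\varepsilon_{n1},\ldots,\varepsilon_{nn})$ and $(\xi_1,\ldots,\xi_n)$ have the same law.

**(A4)** $w_n=O(n^{-1})$ and $w_n=O(\sigma_n^2)$.

**Comment on the assumptions**

These are assumptions (C1)–(C4) of Roussas (2001), with a second moment in place of a moment of order $2+\delta$. His assumption (C5) concerns block lengths and is not needed. The following theorem therefore contains his in full.

**Theorem 2.1** *(asymptotic normality).* If (A1)–(A4) hold, then $S_n\xrightarrow{d}N(0,1)$.

We deduce this from a statement which is uniform in the coefficients.

**Proposition 2.1.** If (A1)–(A2) hold, then $\Delta_n(c/\sqrt n)\to0$ for every $c>0$.

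**Proof of Theorem 2.1.** Fix $t\in\Re$. By (A3), $tS_n$ has the law of $\sum_{j=1}^n a_j\xi_j$ with $a_j=tw_{nj}/\sigma_n$. By (A4), $w_n^2/\sigma_n^2=O(n^{-1})$, so that $\max_j|a_j|\le c/\sqrt n$ for some $c$ not depending on $n$. Since $\mathcal{E}S_n^2=1$,

$$\left|\mathcal{E}e^{itS_n}-e^{-t^2/2}\right|=D(tS_n)\le\Delta_n(c/\sqrt n)\to0 .$$

By Lévy's continuity theorem, this pointwise convergence of characteristic functions gives the result. ■

Association enters the proof of the proposition only through the following lemma.

**Lemma 2.1.** Let the $\xi_j$ be centered, square integrable, and PA or NA. For disjoint finite sets $A$, $B$ and real numbers $a_j$, put

$$U=\sum_{j\in A}a_j\xi_j,\qquad V=\sum_{l\in B}a_l\xi_l,\qquad K=\sum_{j\in A}\sum_{l\in B}|a_ja_l|\,|Cov(\xi_j,\xi_l)|.$$

Then

$$D(U+V)\le D(U)+D(V)+5K. \tag{2.2}$$

**Proof.** Let $U^*=\sum_{j\in A}|a_j|\xi_j$ and $V^*=\sum_{l\in B}|a_l|\xi_l$. Let $G$ be $\cos U$ or $\sin U$, and let $H$ be $\cos V$ or $\sin V$. Since sine and cosine are 1-Lipschitz, $U^*\pm G$ are nondecreasing functions of $(\xi_j,\,j\in A)$, and $V^*\pm H$ are nondecreasing functions of $(\xi_l,\,l\in B)$. Hence, for both choices of sign,

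$$2\big[Cov(U^*,V^*)\pm Cov(G,H)\big]=Cov(U^*+G,\,V^*\pm H)+Cov(U^*-G,\,V^*\mp H)$$

is nonnegative under PA and nonpositive under NA. In either case,

$$|Cov(G,H)|\le|Cov(U^*,V^*)|\le K. \tag{2.3}$$

Adding over the four choices of $(G,H)$, we obtain

$$\left|\mathcal{E}e^{i(U+V)}-\mathcal{E}e^{iU}\,\mathcal{E}e^{iV}\right|\le4K .$$

Next, because all four factors below have modulus at most 1,

$$\left|\mathcal{E}e^{iU}\,\mathcal{E}e^{iV}-e^{-\mathcal{E}U^2/2}\,e^{-\mathcal{E}V^2/2}\right|\le D(U)+D(V).$$

Finally, because $e^{-y}$ is 1-Lipschitz on $[0,\infty)$,

$$\left|e^{-(\mathcal{E}U^2+\mathcal{E}V^2)/2}-e^{-\mathcal{E}(U+V)^2/2}\right|\le|Cov(U,V)|\le K .$$

The last three bounds and the triangle inequality give (2.2). ■

**Proof of Proposition 2.1.** Fix an integer $p\ge1$, and let

$$b_p=\sum_{j=1}^p\sum_{l>p}|Cov(\xi_j,\xi_l)|=\sum_{r=1}^p\sum_{h\ge r}|Cov(\xi_1,\xi_{1+h})| .$$

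Apply Lemma 2.1 with $A=\{1,\ldots,p\}$ and $B=\{p+1,\ldots,p+m\}$. By stationarity,

$$\Delta_{p+m}(\eta)\le\Delta_p(\eta)+\Delta_m(\eta)+5\eta^2b_p,\qquad m\ge1 .$$

Also, $\Delta_n(\eta)$ is nondecreasing in $n$, since coefficients may be zero. With $k=\lceil n/p\rceil$, iteration therefore yields

$$\Delta_n(\eta)\le\Delta_{kp}(\eta)\le k\left[\Delta_p(\eta)+5\eta^2b_p\right]. \tag{2.4}$$

The vector $(\xi_1,\ldots,\xi_p)$ is centered, with a finite covariance matrix $\Gamma$. By Taylor's formula, its characteristic function and the function $e^{-a'\Gamma a/2}$ both equal $1-\frac12a'\Gamma a+o(\|a\|^2)$ as $a\to0$ in $\Re^p$. Thus $\Delta_p(\eta)=o(\eta^2)$ as $\eta\to0$. Taking $\eta=c/\sqrt n$ in (2.4), we get

$$\limsup_{n\to\infty}\Delta_n(c/\sqrt n)\le5c^2\,\frac{b_p}{p}.$$

By (A2), $b_p/p$ is the average of the first $p$ tails of a convergent series, so it tends to 0 as $p\to\infty$. ■

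**Remark 2.1.** Inequality (2.3) is a case of a known covariance inequality; see Bulinski (1996) and Bulinski and Shabanovich (1998). Its proof, by domination with a monotone function, follows an idea of Newman (1984). The iteration in (2.4) is the one familiar from Fekete's lemma on subadditive sequences. Direct comparison with normal variables of matching variance goes back to Lindeberg; Bardet et al. (2008) give a version for dependent r.v.s. The contribution here is to run these devices on the single quantity $\Delta_n$.

## 3 General Weights and Nonstationary Errors

When the coefficients are of very unequal size, the cuts in (2.4) may fall where the coefficients are largest. This is remedied by the standard device of averaging over the position of the cuts.

**Assumptions (B)**

**(B1)** The sequence $\{\xi_j\}$ is centered and is PA or NA, and $\{\xi_j^2\}$ is uniformly integrable.

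**(B2)** $u(m)=\sup_j\sum_{l:\,|l-j|\ge m}|Cov(\xi_j,\xi_l)|\to0$ as $m\to\infty$.

**(B3)** $\sum_{j=1}^n w_{nj}^2=O(\sigma_n^2)$ and $w_n=o(\sigma_n)$.

**Comments on the assumptions**

(a) Condition (B2) comes from Cox and Grimmett (1984), and (B3) is the weight condition of Peligrad and Utev (1997). Since (B1) bounds the variances, (B2) implies that every $u(m)$ is finite.

(b) Assumptions (A) imply Assumptions (B), but not conversely. For nondegenerate stationary PA errors, the average of $k_n$ observations has $\sigma_n^2\ge\mathcal{E}\xi_1^2/k_n$. It satisfies (B3) whenever $k_n\to\infty$, and violates (A4) if $k_n=o(n)$.

**Theorem 3.1.** If (A3) and (B1)–(B3) hold, then $S_n\xrightarrow{d}N(0,1)$.

Without stationarity, the Taylor expansion has to be uniform over sets of indices.

**Lemma 3.1.** Assume (B1) and fix $p\ge1$. There is a function $\omega_p$, with $\omega_p(\eta)\to0$ as $\eta\to0$, such that

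$$D\Big(\sum_{j\in I}a_j\xi_j\Big)\le\omega_p(\eta)\sum_{j\in I}a_j^2$$

whenever $I$ has at most $p$ elements and $|a_j|\le\eta$ for all $j\in I$.

**Proof.** Put $U=\sum_{j\in I}a_j\xi_j$, $s=(\sum_{j\in I}a_j^2)^{1/2}$ and $R=(\sum_{j\in I}\xi_j^2)^{1/2}$. Then $|U|\le sR$ and $s\le\eta\sqrt p$. For real $y$ and $v\ge0$, we have

$$\left|e^{iy}-1-iy+\tfrac12y^2\right|\le\min(y^2,|y|^3),\qquad \left|e^{-v/2}-1+\tfrac12v\right|\le v^2 .$$

Therefore, for every $M>0$,

$$\begin{aligned}
D(U)&\le\mathcal{E}\min(U^2,|U|^3)+(\mathcal{E}U^2)^2\\
&\le s^2\left[\mathcal{E}\big(R^2\mathbf{1}_{(R>M)}\big)+\eta\sqrt p\,M^3+\eta^2p\,(\mathcal{E}R^2)^2\right].
\end{aligned}$$

Take $M=\eta^{-1/6}$, and let $\omega_p(\eta)$ be the supremum of the bracket over $I$. The r.v.s $R^2$ are sums of at most $p$ members of a uniformly integrable family, so they too are uniformly integrable. Hence $\omega_p(\eta)\to0$ as $\eta\to0$. ■

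**Proof of Theorem 3.1.** Fix $t\ne0$ and $p\ge1$. Put $a_j=tw_{nj}/\sigma_n$ and $\eta_n=\max_j|a_j|$. By (B3), $\eta_n\to0$ and $\sum_ja_j^2\le C$ for a constant $C$ not depending on $n$ or $p$.

For $r\in\{1,\ldots,p\}$, cut $\{1,\ldots,n\}$ after each integer congruent to $r$ modulo $p$. Remove the resulting intervals one at a time by Lemma 2.1, and apply Lemma 3.1 to each. This gives

$$D(tS_n)\le C\omega_p(\eta_n)+5\sum_{(j,l)\in P_r}|a_ja_l|\,|Cov(\xi_j,\xi_l)|, \tag{3.1}$$

where $P_r$ is the set of pairs $j<l$ lying in different intervals. A given pair belongs to $P_r$ for exactly $\min(l-j,p)$ values of $r$. Since $2|a_ja_l|\le a_j^2+a_l^2$, the average over $r$ of the sum in (3.1) is at most

$$\frac1{2p}\sum_{j=1}^na_j^2\sum_{l\ne j}\min(|l-j|,p)\,|Cov(\xi_j,\xi_l)|\le\frac{C}{2p}\sum_{m=1}^pu(m).$$

Consequently,

$$\limsup_{n\to\infty}\left|\mathcal{E}e^{itS_n}-e^{-t^2/2}\right|\le\frac{5C}{2p}\sum_{m=1}^pu(m).$$

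By (B2) and Comment (a), the right-hand side tends to 0 as $p\to\infty$. Lévy's continuity theorem finishes the proof. ■

## References

Bardet, J.-M., Doukhan, P., Lang, G., and Ragache, N. (2008). Dependent Lindeberg central limit theorem and some applications. *ESAIM: Probability and Statistics* **12**, 154–172.

Bulinski, A.V. (1996). On the convergence rates in the CLT for positively and negatively dependent random fields. In *Probability Theory and Mathematical Statistics* (I.A. Ibragimov and A.Yu. Zaitsev, Eds.), pp. 3–14. Gordon and Breach, Amsterdam.

Bulinski, A.V., and Shabanovich, E. (1998). Asymptotical behaviour for some functionals of positively and negatively dependent random fields (in Russian). *Fundamentalnaya i Prikladnaya Matematika* **4**, 479–492.

Cox, J.T., and Grimmett, G. (1984). Central limit theorems for associated random variables and the percolation model. *Annals of Probability* **12**, 514–528.

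Liang, H.-Y., and Jing, B.-Y. (2005). Asymptotic properties for estimates of nonparametric regression models based on negatively associated sequences. *Journal of Multivariate Analysis* **95**, 227–245.

Lo, G.S., Sangaré, H., and Ndiaye, C.H. (2014). A review on asymptotic normality of sums of associated random variables. arXiv:1405.4316.

Newman, C.M. (1980). Normal fluctuations and the FKG inequalities. *Communications in Mathematical Physics* **74**, 119–128.

Newman, C.M. (1984). Asymptotic independence and limit theorems for positively and negatively dependent random variables. In *Inequalities in Statistics and Probability* (Y.L. Tong, Ed.), IMS Lecture Notes–Monograph Series **5**, pp. 127–140.

Newman, C.M., and Wright, A.L. (1981). An invariance principle for certain dependent sequences. *Annals of Probability* **9**, 671–675.

Peligrad, M., and Utev, S. (1997). Central limit theorem for linear processes. *Annals of Probability* **25**, 443–456.

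Roussas, G.G. (2001). Fixed design regression under association. In *Selected Proceedings of the Symposium on Inference for Stochastic Processes*, IMS Lecture Notes–Monograph Series **37**.

Sangaré, H., and Lo, G.S. (2016). General central limit theorems for associated sequences. arXiv:1610.07101.
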